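# Canonical Tense Logics: Uniform Deductive Interpolation Forces Layered Sequent Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminating sequent calculi are the standard tool for proving uniform interpolation. We prove a converse for canonical tense logics with finitely many modalities. Such a logic has uniform deductive interpolation exactly when it has deductive interpolation and a *layered sequent calculus*, a cut-free calculus whose proof search terminates by saturation. In that case the logic and all its consistent normal extensions are finitely axiomatizable and coNP-complete. This applies in particular to every canonical pretransitive tense logic with the uniform (Lyndon) interpolation property. The underlying description of frames needs converses only inside clusters, so it also covers the canonical extensions of K4 and K5.

## 1 Introduction

The uniform interpolation property (UIP) says that the consequences of a formula in a smaller vocabulary are axiomatized by a single formula. Pitts [20] proved it for intuitionistic logic by recursion on a terminating proof search, and Bílková [3] carried the method over to modal logic. Iemhoff [13] showed that every terminating calculus of a suitable form yields the UIP, and used this to prove that many logics have no such calculus. These results lead from a calculus to interpolation. We ask whether uniform interpolation can force a calculus to exist.

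The question is suggested by the work of van der Giessen, Jalali and Kuznets [9] on K5. The frames of K5 consist of a few layers. The authors copy these layers into sequents and obtain a proof search that stops by a local loop check and runs in coNP. From this search they extract the uniform Lyndon interpolation property (ULIP). Their stated aim is a general method of this kind based on multisequent calculi. It is therefore natural to ask how far layered calculi reach, and whether layers, termination, low complexity and uniform interpolation meet in K5 by accident.

Earlier work gives one sufficient and one necessary condition. A locally tabular logic with Lyndon interpolation has the ULIP [15]. In the other direction, Ghilardi and Zawadowski [8] refuted the UIP for S4. Kowalski and Metcalfe [14] refuted uniform deductive interpolation for many canonical logics by exhibiting a fixed point that is not reached in finitely many steps. Neither condition says what the frames of a logic with uniform interpolation look like.

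We answer the question for canonical tense logics with finitely many modalities, which include the canonical extensions of KB. By Fine's theorem [4], every logic determined by a first-order class of frames is canonical.

**Main result** (Theorem 21). *A canonical tense logic has uniform deductive interpolation if and only if it has deductive interpolation and a layered sequent calculus. In that case each of its normal extensions is finitely axiomatizable, has such a calculus, and is coNP-complete if consistent.*

In particular, only countably many canonical tense logics have uniform deductive interpolation, and all of them are decidable. Local tabularity would not give this: there are continuum many locally tabular tense logics (Example 23). The corresponding finiteness and complexity results were known for the extensions of K5 [18, 11] and for the proper extensions of S5×S5 [1, 2], where the frames are described in advance. Here the description is derived from interpolation. We know of no earlier result that derives a calculus or a complexity bound from uniform interpolation.

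The description extends to canonical logics that have converses only inside clusters (Theorem 20). For pretransitive logics of this kind, the sufficient condition of [15] turns out to be necessary (Corollary 22). Pretransitivity is needed there, since KB has the ULIP [15]; see [21] for the UIP of basic tense logic.

The proof has three parts. The argument of [14] bounds all positive fixed points, and this excludes long paths of two kinds from the frames. Interpolation then excludes large co-matchings, that is, complete bipartite graphs with a perfect matching removed. This is the main step. Finally, frames without these patterns are shown to be layered.

## 2 Preliminaries

Fix a finite set $A$ of modalities with an involution $a\mapsto\bar a$, where $\bar a=a$ is allowed. A *logic* is a normal modal logic in this language. We use standard facts from [4].

For a frame $(W,(R_a)_{a\in A})$, reachability refers to the union of the $R_a$. A *cluster* is a class of mutually reachable points. The *height* of a frame is the supremum of the lengths of its chains of clusters. A *subframe* is the restriction to any nonempty subset. A formula *holds in* a model if it is true at every point. We put $\Box\varphi=\bigwedge_a\Box_a\varphi$ and $\Box^{\le n}\varphi=\bigwedge_{i\le n}\Box^i\varphi$.

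**Definition 1 (Logics).** A frame is *tense* if $R_{\bar a}$ is the converse of $R_a$ for all $a$. A logic $\mathsf L$ is

- *tense* if it contains all formulas $p\to\Box_a\Diamond_{\bar a}p$;
- *reversible* if every cluster of every $\mathsf L$-frame is a tense frame;
- *pretransitive* if it contains $\Box^{\le n}p\to\Box^{\le n+1}p$ for some $n$, in which case we write $\Box^*$ for $\Box^{\le n}$;
- *canonical* if its canonical frames validate it;
- *locally tabular* if each finite set of variables yields finitely many non-equivalent formulas.

Tense logics are reversible. So are all extensions of K4 and K5, with $\bar a=a$. A locally tabular logic and all its extensions have the finite model property.

Write $\varphi\vdash\psi$ if $\Box^{\le n}\varphi\to\psi\in\mathsf L$ for some $n$.

**Definition 2 (Interpolation).** $\mathsf L$ has the *deductive interpolation property* (DIP) if $\varphi\vdash\psi$ implies $\varphi\vdash\chi$ and $\chi\vdash\psi$ for some $\chi$ in the common variables. It has the *uniform* DIP (UDIP) if, for every $\varphi$ and every $V\subseteq\mathrm{var}(\varphi)$, some $\chi$ over $V$ serves for all $\psi$ with $\varphi\vdash\psi$ and $\mathrm{var}(\varphi)\cap\mathrm{var}(\psi)\subseteq V$.

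The Craig interpolation property (CIP) and the UIP are the same notions with provable implication in place of $\vdash$. The Lyndon interpolation property (LIP) and the ULIP also respect polarities [9].

For pretransitive logics the UIP implies the UDIP: take a uniform interpolant of $\Box^*\varphi$. For locally tabular logics the DIP, CIP and LIP imply their uniform versions: take the conjunction of the finitely many consequences in the permitted vocabulary.

**Definition 3 (Boundedness).** Let $\bar t(\bar p)$ be a tuple of formulas, one for each variable $p_i$. Assume they are built with $\wedge,\vee,\Diamond_a,\Box_a$ from $\bar p$ and from formulas not containing $\bar p$. Put $\bar t^{\,0}=(\bot,\dots,\bot)$ and $\bar t^{\,n+1}=\bar t(\bar t^{\,n})$. A logic is *bounded* if, for each such tuple, there is an $n$ such that it contains $t_i^{n+1}\to t_i^n$ for all $i$.

Locally tabular logics are bounded. The next lemma is the argument of Kowalski and Metcalfe [14], applied to tuples.

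**Lemma 4.** *A canonical logic with the UDIP is bounded.*

*Proof.* Take fresh variables $\bar s$ and put
$$\varphi=\bigwedge_i\big((t_i\to p_i)\wedge(p_i\to s_i)\big),\qquad \sigma_n=\bigwedge_i(t_i^n\to s_i).$$
Let $\chi$ be a uniform interpolant of $\varphi$ omitting $\bar p$. Since $\varphi\vdash\sigma_n$, we have $\chi\vdash\sigma_n$ for all $n$.

The points of the canonical model that contain all $\Box^{\le m}\sigma_n$ form a generated submodel, whose frame validates $\mathsf L$. Reinterpret $p_i$ there as the union of the truth sets of the $t_i^n$. If a formula built as in Definition 3 is now true at a point, then its instance with $\bar t^{\,n}$ for $\bar p$ is true there for some $n$. This follows by induction, using the compactness of successor sets for $\Box_a$.

So $\varphi$ holds in this submodel, and hence so does $\chi$. By compactness, $\sigma_n\vdash\chi$ for some $n$. Thus $\sigma_n\vdash\sigma_{n+1}$. Now substitute $t_i^n$ for $s_i$. ∎

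**Definition 5 (Patterns and tameness).** Let $a\in A$. Points $y_i,x_i$ $(0\le i<n)$ form

- a *co-matching* of order $n$ if $y_iR_ax_j\iff j\ne i$;
- a *half-graph* of order $n$ if $y_iR_ax_j\iff j\le i$;
- a *triangular path* of order $n$ if $y_iR_ax_j$ holds for $j\in\{i-1,i\}$ and fails for $j>i$.

A *$k$-sorted graph* over a frame is given by sets $Z_1,\dots,Z_k$ of points and a set $E$ of triples $(i,a,j)$ with $a\in A\cup\{=\}$. Here $R_=$ is equality. Its vertices are the pairs $(x,i)$ with $x\in Z_i$. There is an arc from $(x,i)$ to $(y,j)$ if $xR_ay$ for some $(i,a,j)\in E$.

A class of tense frames is *tame* if

- **(T1)** for each $k$, the finite distances in $k-$sorted graphs over its members are bounded;
- **(T2)** the orders of triangular paths in its members are bounded.

Half-graphs are triangular paths, so (T2) bounds their orders too. A tense frame whose finite subframes all embed into members of a tame class satisfies the same bounds.

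**Lemma 6.** *Let $\mathsf L$ be bounded. Then $\mathsf L$ is pretransitive, its frames have bounded height, and the tense subframes of its frames form a tame class.*

*Proof.* For pretransitivity, use $t=q\vee\bigvee_a\Diamond_ap$.

Suppose $w_{i+1}$ reaches $w_i$ but not conversely, for $i<n$. For $e\in\{0,1\}$ let $q_e$ mark the $w_i$ with $i$ of parity $e$. The $l$-th iterate of $\bigvee_e\big(q_e\wedge\Box^*(q_{1-e}\to p)\big)$ defines $\{w_i:i<l\}$. So the height is bounded.

For (T1), let $z_i$ mark $Z_i$, and let the variables $e_i$ mark a single target vertex. With $\Diamond_=p=p$, put
$$t_i=z_i\wedge\Big(e_i\vee\bigvee_{(i,a,j)\in E}\Diamond_ap_j\Big).$$
Then $t_i^l$ is true at $x$ iff $(x,i)$ is at distance less than $l$ from the target. For each $k$ there are finitely many sets $E$.

For (T2), note that in a triangular path the $x_i$ are distinct, and so are the $y_i$. Let $q_e$ and $r_e$ mark the $x_i$ and the $y_i$ with $i$ of parity $e$. Put
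$$t=\bigvee_e\Big(q_e\wedge\Diamond_{\bar a}\big(r_e\wedge\Box_a(q_{1-e}\to p)\big)\Big).$$
Suppose $p$ marks $\{x_j:j<l\}$. A point $y_i$ of parity $e$ then satisfies $\Box_a(q_{1-e}\to p)$ iff $i\le l$. Hence $t$ defines $\{x_j:j\le l\}$. So the order of the path is bounded. ∎

## 3 Layered Sequents

**Definition 7 (Layered frames).** A *$(d,k)$-tree* is a rooted tree, possibly infinitely branching, whose branches all end at level $d$. The root has level $0$, and each leaf $x$ has one of $k$ colours $c(x)$. Let $\mathrm{lev}(x,y)$ be the level of the deepest common ancestor of $x$ and $y$.

A *table* $\lambda$ assigns a value in $\{0,\dots,d,\infty\}$ to each triple consisting of a modality and two colours. It defines a frame on the leaves by
$$xR_ay\iff\mathrm{lev}(x,y)\ge\lambda(a,c(x),c(y)).$$
Such frames are *$(d,k)$-layered*. A logic is *layered* if it is Kripke complete and, for some $d$ and $k$, all its rooted frames are $(d,k)$-layered.

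This is a monotone form of the tree-models that define shrub-depth [7].

**Example 8.** Rooted K5-frames are $(1,3)$-layered. The colours correspond to the trunk, the $[\ ]$-components and the $[[\ ]]$-components of [9]. The table has value $0$ from the first colour to the second, and between any two of the last two colours. All other values are $\infty$.

Given a valuation of finitely many variables, the *content* of a leaf is its colour together with the variables true at it. The content of an inner node is the set of contents of its children. There are finitely many contents.

**Lemma 9.** *Fix $d$ and $k$. The logic of all $(d,k)$-layered frames is locally tabular. So is the logic of all frames of a given finite height whose clusters are $(d,k)$-layered.*

*Proof.* Consider two trees with the same table. Relate two leaves if their ancestors have equal contents at every level. This relation is a bisimulation. Indeed, the $a$-successors of $x$ of colour $c$ are exactly the leaves of colour $c$ below the ancestor of $x$ at level $\lambda(a,c(x),c)$. So there are finitely many pointed models up to bisimulation, which gives the first claim.

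For the second claim we follow [22] and use induction on the height. The points strictly below a cluster fall into finitely many bisimulation classes. For each $a$ and each such class, mark by a new variable the points of the cluster that have an $a$-successor outside the cluster in that class. Then apply the first claim to the cluster. ∎

**Definition 10 (Schemes).** Let $N\ge1$. The *$N$-type* of a leaf is its colour. The $N$-type of an inner node records, for each $N$-type $\sigma$, the number of its children of type $\sigma$, counted up to $N$. Let $T_\sigma$ be the smallest tree whose root has type $\sigma$.

A *scheme* $\mathcal S$ consists of $d,k,N$ and a set of pairs $(\lambda,\tau)$, where $\lambda$ is a table and $\tau$ is an $N$-type of a root. An *$\mathcal S$-tree* is a $(d,k)$-tree with a table such that the table and the type of the root form a pair in $\mathcal S$. The logic of the frames of all $\mathcal S$-trees is $\mathsf L(\mathcal S)$.

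A scheme is a finite object. The next lemma is a simple case of the pruning arguments of [5].

**Lemma 11.** *For all $d,k$ and every formula $\alpha$ there is an $N$ such that the validity of $\alpha$ in a $(d,k)$-layered frame depends only on the table and the $N$-type of the root.*

*Proof.* Let $N$ be the number of contents for the variables of $\alpha$. We show by induction that if $u$ and $u'$ have the same $N$-type, then any content of $u$ is a content of $u'$ under some valuation.

For each $\sigma$, the numbers of children of type $\sigma$ under $u$ and $u'$ are equal or are both at least $N$. So the children of $u'$ of type $\sigma$ can be given exactly the contents that occur among those of $u$. This completes the induction. By the proof of Lemma 9, the table and the content of the root determine whether $\alpha$ holds. ∎

**Definition 12 (Layered sequent calculi).** An *$\mathcal S$-sequent* $\mathcal G$ is a finite $\mathcal S$-tree with a finite set of formulas in negation normal form at each leaf. We write $\mathcal G+x{:}\varphi$ for the result of adding $\varphi$ at $x$.

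A *graft* of $\mathcal G$ attaches an empty copy of some $T_\sigma$ as a new child of a node that already has at least $N$ children of type $\sigma$. Grafting changes no types.

The sequent $\mathcal G$ is an axiom if some leaf contains $\top$, or both $p$ and $\neg p$. The rules with conclusion $\mathcal G$ are as follows.

| Formula at $x$ | Premises |
|---|---|
| $\varphi\vee\psi$ | $\mathcal G+x{:}\varphi+x{:}\psi$ |
| $\varphi\wedge\psi$ | $\mathcal G+x{:}\varphi$ and $\mathcal G+x{:}\psi$ |
| $\Diamond_a\varphi$ | $\mathcal G+y{:}\varphi$, for one chosen $y$ with $xR_ay$ |
| $\Box_a\varphi$ | all $\mathcal G'+y{:}\varphi$ with $xR_ay$, where either $\mathcal G'=\mathcal G$, or $\mathcal G'$ is a graft of $\mathcal G$ and $y$ is new |

A formula $\varphi$ is *derivable* if $T_\tau+x{:}\varphi$ is derivable for every $(\lambda,\tau)\in\mathcal S$ and every leaf $x$ of $T_\tau$.

The *loop check* forbids a rule instance whose conclusion is one of its premises. A sequent is *saturated* if it is not an axiom and the loop check forbids every instance with that conclusion.

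**Theorem 13 (Soundness, completeness and termination).** *For every scheme $\mathcal S$, the derivable formulas are exactly those of $\mathsf L(\mathcal S)$. With the loop check, every branch of a proof search has polynomial length. The logic $\mathsf L(\mathcal S)$ is in coNP, locally tabular and canonical.*

*Proof. Soundness.* An *interpretation* of $\mathcal G$ is an injective map into an $\mathcal S$-tree with the same table that preserves the root, the parent relation and $N$-types. Given a valuation, it *refutes* $\mathcal G$ if each formula is false at the image of its leaf. An induction on levels shows:

$(*)$ If a node has type $\sigma$, then $T_\sigma$ embeds in this way into the subtree at that node, with any prescribed leaf in the image.

By $(*)$, a countermodel to $\varphi$ refutes one of its starting sequents. It remains to pass from a refutation $I$ of a conclusion to a refutation of a premise. Only the rule for $\Box_a\varphi$ at $x$ needs an argument.

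Let $y'$ be an $a$-successor of $I(x)$ at which $\varphi$ is false. If $y'$ is in the image of $I$, we are done. Otherwise let $I(u)$ be the deepest ancestor of $y'$ in the image, and let $\sigma$ be the type of its child towards $y'$. Since $u$ and $I(u)$ have the same type and this child is missed, $u$ has at least $N$ children of type $\sigma$. Graft $T_\sigma$ at $u$ and extend $I$ by $(*)$.

*Termination.* Let $s$ be the number of subformulas of the input. Suppose a step for $\Box_a\varphi$ at $x$ grafts at $u$ and puts $\varphi$ at $y$. Let $w$ be the common ancestor of $x$ and $y$ at level $\lambda(a,c(x),c(y))$. Then $w$ is $u$ or an ancestor of $u$.

By the loop check, no leaf of colour $c(y)$ below $w$ contained $\varphi$ before the step, and one does afterwards. So the triple $(w,c(y),\varphi)$ occurs only once on a branch. Each node therefore receives at most $(d+1)ks$ grafts, and every tree has $O(s^d)$ nodes. Each step adds a subformula to a leaf, so branches have polynomial length.

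*Completeness.* From an underivable sequent, follow underivable premises until a saturated sequent is reached. Its tree is an $\mathcal S$-tree. Make $p$ true exactly at the leaves containing $\neg p$. By induction, every formula is false at its leaf. Guessing such a branch puts the complement of $\mathsf L(\mathcal S)$ in NP.

Local tabularity follows from Lemma 9. The $\mathcal S$-trees are first-order definable, so their frames are closed under ultraproducts. The logic of a class of frames closed under ultraproducts is canonical [4, Theorem 5.56]. ∎

We next need a way to recognize layered frames. For a set $S$ of points, write $y\equiv_Sy'$ if $yR_as\iff y'R_as$ for all $a\in A$ and $s\in S$. We abbreviate $S\cup\{x\}$ to $Sx$.

**Definition 14 (Rank).** For finite $S$, we always have $\rho(S,x)\ge0$. We have $\rho(S,x)\ge n+1$ if there are points $y\equiv_Sy'$ such that
$$y\not\equiv_{Sx}y',\qquad\rho(Sx,y)\ge n,\qquad\rho(Sx,y')\ge n.$$
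The *rank* of a frame is the supremum of the values $\rho(\varnothing,x)$.

**Proposition 15.**

(a) *In a tame class, the frames without co-matchings of order $m$ have bounded rank.*

(b) *For all $n,h,m$ there are $d,k$ with the following property. Every tense frame of rank at most $n$, without half-graphs of order $h$ and without co-matchings of order $m$, is $(d,k)$-layered.*

The proof is purely combinatorial and is given in the Appendix.

**Theorem 16.** *Every layered tense logic is finitely axiomatizable and equals $\mathsf L(\mathcal S)$ for some scheme $\mathcal S$.*

*Proof.* Let the rooted $\mathsf L$-frames be $(d,k)$-layered. Then $\mathsf L$ is locally tabular by Lemma 9, so its frames form a tame class by Lemma 6.

These frames contain no co-matching of order greater than $2k^2$. Such a co-matching is connected, so it would lie in a rooted frame. Three of its pairs would have the same colours, and $y_1R_ax_2$, $y_3R_ax_2$, $y_3R_ax_1$ would then give $y_1R_ax_1$.

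By Proposition 15(a), all $\mathsf L$-frames satisfy the hypotheses of Proposition 15(b) for some fixed $n,h,m$. There is a number $b\ge1$ such that any violation of these hypotheses occurs in a subframe with at most $b$ points.

*A finitely axiomatized base.* Choose finitely many representatives of the formulas in $b$ variables. Take the theorems of $\mathsf L$ that equate each variable, each constant, and each connective applied to representatives, with a representative. They axiomatize a logic $\mathsf L_0\subseteq\mathsf L$ with the same $b$-variable theorems. In particular $\mathsf L_0$ is tense.

Let $w_1,\dots,w_b$ be distinct points of the canonical frame of $\mathsf L_0$; fewer points are treated alike. Choose $\chi_j\in w_j$ such that $\chi_j\notin w_i$ for $i\neq j$, and $\Box_a\neg\chi_j\in w_i$ whenever $w_iR_aw_j$ fails. The map
$$w_i\mapsto\{\varphi(q_1,\dots,q_b):\varphi(\chi_1,\dots,\chi_b)\in w_i\}$$
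embeds this subframe into the $b$-variable canonical frame of $\mathsf L$, which is a finite $\mathsf L$-frame.

So the canonical frame of $\mathsf L_0$ is layered, by Proposition 15(b). Hence $\mathsf L_0$ is locally tabular. Its finite frames are generated subframes of its canonical frame, so they are layered with common parameters.

*No infinite ascending chain.* We adapt the method of [1]. For finite trees, write $T\preceq T'$ if some map from $T'$ to $T$ preserves the root and the colours, and sends the children of each node onto the children of its image. When the tables agree, such a map is a surjective bounded morphism of the frames.

For trees of positive depth, $T\preceq T'$ holds iff both of the following hold for the immediate subtrees:

1. those of $T$ can be mapped injectively to $\preceq$-larger ones of $T'$;
2. each one of $T'$ is $\succeq$ some one of $T$.

We use standard facts on better-quasi-orders [19]. Finite quasi-orders are better-quasi-orders, and the intersection of two better-quasi-orders on a set is again one. Over a better-quasi-order, finite multisets under embedding and downward closed sets under inclusion are better-quasi-ordered. Condition 2 is the inclusion between the complements of the upward closures. By induction on the depth, $\preceq$ is a better-quasi-order, and hence a well-quasi-order.

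If $\mathsf L$ were not finitely axiomatizable, there would be a chain $\mathsf L_0\subsetneq\mathsf L_1\subsetneq\cdots$. Choose finite frames $F_i$ validating $\mathsf L_i$ but not $\mathsf L_{i+1}$. Infinitely many have the same table, so some $F_i$ is a bounded morphic image of some $F_j$ with $j>i$. Then $F_i$ validates $\mathsf L_{i+1}$, a contradiction.

Finally, let $\alpha$ axiomatize $\mathsf L$, and take $N$ from Lemma 11. Let $\mathcal S$ consist of the pairs $(\lambda,\tau)$ whose frames validate $\alpha$. Then $\mathsf L=\mathsf L(\mathcal S)$. ∎

## 4 Uniform Interpolation

It remains to show that interpolation excludes large co-matchings. The idea is that a bounded logic cannot tell a co-matching of a fixed size from a much larger one. Interpolation then lets us superimpose the two, which places a large co-matching inside a single edge of the small one. Repeating this builds a long triangular path.

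Fix $a\in A$. An *$n$-splitting* consists of sets $X_t,Y_t$ $(t<n)$, not all empty, such that for all $s\ne t$
$$Y_t\subseteq\Box_a\neg X_t,\qquad Y_t\subseteq\Diamond_aX_s,\qquad X_s\subseteq\Diamond_{\bar a}Y_t.\tag{1}$$
If $n\ge3$, all these sets are nonempty.

**Lemma 17.** *Fix a tame class and $m\ge3$. For all sufficiently large $n$, every $n$-splitting in a frame of the class contains a co-matching of order $m$ for $R_a$, with its $y$'s in $\bigcup Y_t$ and its $x$'s in $\bigcup X_t$.*

*Proof.* Form the bipartite graph of $R_a$ between disjoint copies of $\bigcup Y_t$ and $\bigcup X_t$, and regard it as a frame with one symmetric relation. These graphs form a tame class. For (T1), split each sort by sides. For (T2), a triangular path is connected, so it comes from a triangular path for $R_a$ or $R_{\bar a}$.

Suppose the required co-matching does not exist. Then the graph has no co-matching of order $m$ at all, because co-matchings of order at least $3$ are connected. By Proposition 15 the graph is $(d,k)$-layered, where $d,k$ do not depend on $n$. We show that $n<3\cdot4^{kd}$.

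Suppose the leaves below a node $u$ at level $l<d$ carry a splitting with index set $T$, where $|T|\ge3\cdot4^k$. Choose $T'\subseteq T$ with $|T'|\ge|T|/4^k$ such that, below $u$, the $Y_t$ with $t\in T'$ all have the same set of colours, and likewise the $X_t$.

There are no edges between $Y_t$ and $X_t$. So the table has a value greater than $l$ on every pair of colours that occurs in them. Hence each edge between the sets indexed by $T'$ stays below a single child of $u$. Some child therefore carries a splitting with index set $T'$.

If $n\ge3\cdot4^{kd}$, then after $d$ steps a single leaf carries a splitting with at least three indices. This is impossible. ∎

Let $\Gamma$ be the group of order automorphisms of $\mathbb Q$. When $\Gamma$ acts on a frame, a set $S\subseteq\mathbb Q$ *supports* a point $w$ if every $g\in\Gamma$ that fixes $S$ pointwise also fixes $w$.

**Lemma 18.** *Let $F$ be a frame generated by a cluster $C$. Suppose that $C$ is tense, satisfies (T1), and has no half-graph of order $h$. Let $\Gamma$ act on $F$ by automorphisms so that every point has a finite support. Let $y_t,x_t$ $(t\in\mathbb Q)$ be a co-matching in $C$ with $gx_t=x_{gt}$ and $gy_t=y_{gt}$.*

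*For finite $J\subseteq\mathbb Q$, let $M_J$ be the model on $F$ with $X=\{x_t:t\in J\}$ and $Y=\{y_t:t\in J\}$. If $|J|,|J'|\ge h$, then the same formulas in the variables $X,Y$ hold in $M_J$ and $M_{J'}$.*

*Proof.* A *family* is a sequence $Z=(Z_t)_{t\in\mathbb Q}$ of pairwise disjoint subsets of $C$ with $gZ_t=Z_{gt}$. For $w\in C$ and $b\in A$ put
$$T_b(w,Z)=\{t:w\text{ has a }b\text{-successor in }Z_t\}.$$
*Rooted* families are defined inductively. The families $(\{x_t\})$ and $(\{y_t\})$ are rooted. If $Z$ is rooted and $b\in A$, then so is every family $Z'$ with
$$Z'_t\subseteq\{w:T_b(w,Z)=\{t\}\}\quad\text{for all }t.$$
A point *has index $t$* if it lies in $Z_t$ for some rooted $Z$.

Given a finite set $S$ supporting $w,z\in C$, call an edge $wR_bz$ *generic* if $wR_b\,gz$ for some $g$ with $gS\cap S=\varnothing$.

**Claim 1.** *If $b\in A$ and the edge is generic, then $fwR_b\,gz$ whenever $fS\cap gS=\varnothing$.*

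Whether $fwR_b\,gz$ holds depends only on how $fS$ and $gS$ interleave. Any two disjoint interleavings are linked by swaps of a point of $fS$ with a neighbouring point of $gS$. If a swap changed the truth value, then moving these two points through a common interval would give arbitrarily large half-graphs.

**Claim 2.** *Let $Z,Z'$ be rooted, $s\ne t$, and $b,b'\in A\cup\{=\}$. Suppose $w\in C$, $wR_bz\in Z_s$ and $wR_{b'}z'\in Z'_t$. Let the finite set $S$ contain $s,t$ and support $w,z,z'$. Then one of the two edges is generic.*

Suppose neither is, and fix $n$. Choose $g_0,\dots,g_n\in\Gamma$ that move the points of $S$ within small disjoint intervals, so that
$$g_is=g_{i+1}s\ \text{ for even }i,\qquad g_it=g_{i+1}t\ \text{ for odd }i,$$
and there are no other coincidences. Then $g_iS\cap g_jS=\varnothing$ for $|i-j|>1$. So $g_iwR_b\,g_jz$ and $g_iwR_{b'}\,g_jz'$ each imply $|i-j|\le1$.

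Let $Z=Z^e,Z^{e-1},\dots,Z^0$ be the families witnessing that $Z$ is rooted, ending in $(\{x_t\})$ or $(\{y_t\})$. We build a sorted graph with the following sorts:

- the set of all $g_iw$;
- the set of all $g_iz$, and the sets $\bigcup_iZ^j_{g_is}$ for $j<e$;
- the corresponding sets for $z'$, $Z'$ and $t$.

Join the first sort to the $g_iz$ by $R_b$, and to the $g_iz'$ by $R_{b'}$. Join successive sorts on each side by the modalities used in the definition of the families. Since $C$ is tense, we can include all arcs in both directions.

Arcs within the $Z$-side preserve the subscript $g_is$. Every vertex on that side with a given subscript is connected to the unique point of $Z^0$ with that subscript. The same holds on the $Z'$-side. Thus $g_0w$ is connected to $g_nw$.

Assign to a vertex of the first sort the numbers $i$ for which it equals $g_iw$. Assign to any other vertex the numbers $i$ for which its subscript is $g_is$ or $g_it$, according to its side. The numbers assigned to one vertex differ by at most $1$, and the least of them changes by at most $3$ along an arc. So the distance from $g_0w$ to $g_nw$ is at least $(n-1)/3$. The number of sorts does not depend on $n$, which contradicts (T1). This proves Claim 2.

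An equality edge into $Z_s$ is never generic when $s\in S$, since the members of a family are disjoint. So Claim 2 shows that *each point has at most one index*.

**Claim 3.** *If $Z$ is rooted, then $T=T_b(w,Z)$ has at most one element or omits fewer than $h$ rationals.*

Suppose $|T|\ge2$. By Claim 2 there is a generic edge $wR_bz\in Z_s$, with $s\in S$. By Claim 1, $T\supseteq\mathbb Q\setminus S$.

Suppose $s_1<\dots<s_h$ lie in $S\setminus T$. Choose $g_1,\dots,g_h$ with $g_1S<\dots<g_hS$. For each $l<h$ choose $f_l\in\Gamma$ with $f_ls_i=g_is$ for $i\le l$, and with all other points of $f_lS$ outside $\bigcup_ig_iS$.

For $i\le l$ we have $g_is\notin T_b(f_lw,Z)$, so $f_lwR_b\,g_iz$ fails. For $i>l$ it holds by Claim 1. This is a half-graph of order $h$, a contradiction.

**The bisimulation.** Relate $w$ in $M_J$ to $gw$ in $M_{J'}$ if either $w$ has no index, or its index $t$ satisfies $t\in J\iff gt\in J'$. Every point of either model is related to some point of the other, and related points agree on $X$ and $Y$.

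Let $w$ be related to $gw$, and let $wR_bz$. If $z$ has no index, then $gz$ is a matching successor of $gw$.

Otherwise let $z$ have index $t$. Then $z\in C$, and so $w\in C$. Sorting the orbit of $z$ by indices gives a rooted family $Z$. There are two cases.

- If $T_b(w,Z)=\{t\}$, then $w$ has index $t$, and again $gz$ matches $z$.
- Otherwise, by Claim 3, $T_b(gw,Z)$ omits fewer than $h$ rationals. It therefore meets both $J'$ and its complement, so $gw$ has a matching successor in the orbit of $z$.

The back condition is symmetric. ∎

**Proposition 19.** *Let $\mathsf L$ be Kripke complete, bounded and reversible, and let it have the DIP. Then the clusters of $\mathsf L$-frames are $(d,k)$-layered for some fixed $d,k$.*

*Proof.* By Lemma 6 the clusters form a tame class, say without half-graphs of order $h$. By Proposition 15 it suffices to bound the orders of their co-matchings. Suppose these are unbounded for some $a\in A$.

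Put $p_0=q_0=\tau_0=\top$. With fresh variables, let $\tau_{l+1}$ be the conjunction of $\tau_l$ and
$$p_{l+1}\vee p'_{l+1}\to p_l,\qquad q_{l+1}\vee q'_{l+1}\to q_l,$$
$$q_{l+1}\to\Diamond_ap'_{l+1},\qquad p'_{l+1}\to\Diamond_{\bar a}q'_{l+1},\qquad q'_{l+1}\to\Box_a\neg p_{l+1}.$$
We prove the following by induction on $l$.

$(\mathrm P_l)$ For every $m$ there is a model on an $\mathsf L$-frame in which $\tau_l$ holds and some cluster contains a co-matching of order $m$ for $R_a$, with $p_l$ true at its $x$'s and $q_l$ true at its $y$'s.

Our assumption is $(\mathrm P_0)$. Assume $(\mathrm P_l)$ and fix $m\ge3$.

*A symmetric model.* Let $\Theta$ be the first-order theory of all models on $\mathsf L$-frames in which $\tau_l$ holds, with predicates for the variables of $\tau_l$. By pretransitivity, lying in the same cluster is first-order definable.

By compactness and the Ehrenfeucht–Mostowski construction [12], $\Theta$ has a model that is the Skolem hull of an indiscernible sequence $(x_t,y_t)_{t\in\mathbb Q}$. We may take this sequence to be a co-matching in a cluster $C$, with $p_l$ true at the $x_t$ and $q_l$ true at the $y_t$. The group $\Gamma$ acts on this model by automorphisms, with finite supports. Restrict the model to the part generated by $C$.

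Every finite subframe of $C$ embeds into a cluster of an $\mathsf L$-frame, since $\Theta$ contains the relevant universal sentences. So Lemma 18 applies. Moreover, $\Theta$ says that each theorem of $\mathsf L$ holds under every valuation definable with parameters. Hence $\vdash$ is sound for such valuations. These include all valuations that interpret new variables by finite sets.

*Superimposing two splittings.* Let $\mathrm{split}_n$ be the formula expressing (1) together with $X\leftrightarrow\bigvee_tX_t$ and $Y\leftrightarrow\bigvee_tY_t$. Put $r=\max(h,3)$. Take $n\ge r$ large enough for Lemma 17 to yield a co-matching of order $r^2m$. Let
$$\varphi=\tau_l\wedge(X\to p_l)\wedge(Y\to q_l)\wedge\mathrm{split}_r.$$
Let $\psi$ be $\mathrm{split}_n$, written with the same $X,Y$ and fresh variables $X'_t,Y'_t$.

Choose $|J|=r$ and $|J'|=n$. Interpreting the pieces by singletons makes $\varphi$ hold in $M_J$ and $\psi$ hold in $M_{J'}$.

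We claim that $\varphi\wedge\psi\nvdash\neg X$. Otherwise $\psi\vdash\Box^*\varphi\to\neg X$, and the DIP gives an interpolant $\chi$ in the variables $X,Y$. It holds in $M_{J'}$, and so it holds in $M_J$ by Lemma 18. Then $\neg X$ holds in $M_J$, which is false.

By Kripke completeness and pretransitivity, there is a model on an $\mathsf L$-frame in which $\varphi\wedge\psi$ holds and $X$ is nonempty. Its height is finite. So there is a cluster $D$ meeting $X\cup Y$ from which no other such cluster is reachable. The sets $X'_t\cap D$ and $Y'_t\cap D$ form an $n$-splitting in $D$.

By Lemma 17, $D$ contains a co-matching of order $r^2m$ between $Y$ and $X$. For some $s,t<r$, at least $m$ of its pairs lie in $Y_t\times X_s$. There are edges among these points, so $s\ne t$. Choose $u<r$ different from $s$ and $t$, and put
$$p_{l+1}=X_s,\qquad q_{l+1}=Y_t,\qquad p'_{l+1}=X_u,\qquad q'_{l+1}=Y_s.$$
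Then $\tau_{l+1}$ holds, which proves $(\mathrm P_{l+1})$.

*The contradiction.* Take a model from $(\mathrm P_l)$ with $l$ large, and start at a point satisfying $q_l$. The formula $\tau_l$ provides a walk
$$x_l\;R_{\bar a}\;y_l\;R_a\;x_{l-1}\;R_{\bar a}\;y_{l-1}\;\cdots\;x_1\;R_{\bar a}\;y_1$$
with $p'_i$ true at $x_i$ and $q'_i$ true at $y_i$. For $j>i$ the point $x_j$ satisfies $p_i$, so $y_iR_ax_j$ fails.

Since the height is bounded, a long stretch of this walk lies in one cluster. On that stretch we also have $y_iR_ax_i$, by reversibility. This gives arbitrarily long triangular paths, contrary to (T2). ∎

**Theorem 20.** *For a canonical reversible logic $\mathsf L$ the following are equivalent.*

1. *$\mathsf L$ has the UDIP.*
2. *$\mathsf L$ has the DIP, its frames have bounded height, and their clusters are $(d,k)$-layered for some fixed $d,k$.*
3. *$\mathsf L$ has the DIP and is locally tabular.*

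*Proof.* Lemmas 4 and 6 and Proposition 19 give 1⇒2. Lemma 9 gives 2⇒3. The implication 3⇒1 was noted after Definition 2. ∎

**Theorem 21.** *For a tense logic $\mathsf L$ with the DIP the following are equivalent.*

1. *$\mathsf L$ is canonical and has the UDIP.*
2. *$\mathsf L$ is locally tabular.*
3. *$\mathsf L$ is layered.*
4. *$\mathsf L$ has a layered sequent calculus, that is, $\mathsf L=\mathsf L(\mathcal S)$ for some scheme $\mathcal S$.*

*If these conditions hold, then every extension of $\mathsf L$ is finitely axiomatizable, has a layered sequent calculus, and is coNP-complete if consistent.*

*Proof.* Theorem 20 gives 1⇒2. For 2⇒3, a locally tabular logic is Kripke complete and bounded, and a rooted tense frame is a single cluster. So Proposition 19 applies. Theorem 16 gives 3⇒4. Theorem 13 and the remark after Definition 2 give 4⇒1.

An extension of $\mathsf L$ is locally tabular, hence Kripke complete, and its frames are $\mathsf L$-frames. So it is layered, and Theorems 16 and 13 apply to it. Hardness is inherited from classical propositional logic. ∎

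**Corollary 22.** *Let $\mathsf L$ be canonical, pretransitive and reversible. Then $\mathsf L$ has the UIP iff it has the CIP and is locally tabular. It has the ULIP iff it has the LIP and is locally tabular.*

*If such a logic is tense and has the UIP, then all conclusions of Theorem 21 hold and its uniform interpolants are computable. If it has the ULIP, its uniform Lyndon interpolants are computable as well.*

*Proof.* The ULIP implies the UIP, which here implies the UDIP. Apply Theorems 20 and 21 and the remarks after Definition 2.

To compute an interpolant of $\varphi$, close the permitted literals and $\top,\bot$ under $\wedge,\vee,\Diamond_a,\Box_a$ until no new formula appears up to equivalence. This is effective and terminates, since $\mathsf L$ is decidable and locally tabular. Then take the conjunction of the formulas implied by $\varphi$. ∎

**Example 23 (The hypotheses).**

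(a) Canonicity cannot be dropped from Theorem 20. The logic GL is transitive and has the UIP [23], but it is not locally tabular.

(b) Local tabularity does not suffice for the conclusions of Theorem 21. For a set $I$ of integers $n\ge2$, consider the logic of the irreflexive cliques of sizes $n\in I$. It is tense. It is locally tabular, because the theory of a point depends only on its own valuation and on how often each valuation occurs, counted up to $2$.

Here $\Box^{\le1}$ is the universal modality, and $\Box^{\le1}(q\to\Box\neg q)$ says that $q$ is true at no more than one point. So for each $n$ some formula is satisfiable only in the clique of size $n$. This gives continuum many logics, and all but countably many are undecidable.

(c) The fixed-point criterion of [14] does not suffice either. Let $F$ be $\mathbb Z$ with $xRy$ iff $|x-y|\ne1$. The logic of the frames elementarily equivalent to $F$ is canonical and tense.

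In these frames every set $\Diamond X$ is empty or omits at most two points, and dually for $\Box X$. So along a positive iteration each modal subformula changes its value at most three times, and the logic is bounded. But $\{0\}$ and $\{1\}$ generate all singletons of $F$, so it is not locally tabular. By Proposition 19 and Lemma 9, it lacks the DIP.

## 5 Conclusion

Among canonical tense logics, uniform deductive interpolation brings with it layered frames, a cut-free calculus that terminates by saturation, a finite axiomatization and a coNP decision procedure. So in this class, layered calculi reach every logic with the UDIP, including every pretransitive logic with the UIP.

Three questions remain open here. We do not know whether Theorem 20 holds without reversibility; our proof uses converses both for (T2) and in Lemma 18. We say nothing about the UIP of logics that are not pretransitive. Finally, Corollary 22 computes interpolants by enumeration, and it would be useful to extract them directly from the proof search of Theorem 13, as is done for K5 in [9].

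## A Appendix

We prove Proposition 15. The closest earlier result is Mählmann's characterization of bounded shrub-depth by forbidden induced subgraphs [16]. Our rank is inspired by the flipper game [6]. The idea that excluding co-matchings makes decompositions monotone appears in [17]. The proof below does not rely on those papers.

We use Ramsey's theorem and the following theorem of Gyárfás [10]: graphs with bounded clique size and with induced paths of bounded length have bounded chromatic number.

### Proof of Proposition 15(a)

Suppose $\rho(\varnothing,v_0)\ge n$. Unfolding Definition 14 gives points $v_1,\dots,v_n,u_1,\dots,u_n$ and modalities $a_0,\dots,a_{n-1}$ such that
$$v_{i+1}R_{a_i}v_i,\qquad\text{not }u_{i+1}R_{a_i}v_i,\qquad u_{i+1}\equiv_{\{v_0,\dots,v_{i-1}\}}v_{i+1}.$$
For $a\in A$, define a graph $H_a$ on $\{i:a_i=a\}$. Distinct $i,j$ are adjacent if $v_{i+1}R_av_j$ or $v_{j+1}R_av_i$.

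*Cliques in $H_a$ are bounded.* By Ramsey's theorem, a large clique has a large subset on which each of the statements
$$v_{j+1}R_av_i,\qquad v_{i+1}R_av_j,\qquad u_{i+1}R_av_j$$
has a constant truth value for $i<j$.

If the first is true, then $u_{j+1}R_av_i$ holds for $i<j$, fails for $i=j$, and is constant for $i>j$. This gives a large co-matching or a large half-graph. If the first is false, then the second is true. So $v_{i+1}R_av_j$ holds iff $i\le j$, which is a large half-graph.

*Induced paths in $H_a$ are bounded.* Given such a path, form a bipartite graph with two copies $i',i''$ of each of its vertices. Join $i'$ to $j''$ when $v_{i+1}R_av_j$. This graph is connected, and its edges join only copies of equal or consecutive vertices of the path. So it contains an induced path at least as long as the given one. A long such path yields a long triangular path, contrary to (T2).

By Gyárfás's theorem, each $H_a$ has a proper colouring with boundedly many colours. Let $\kappa(i)$ consist of $a_i$ and the colour of $i$. Then
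$$\kappa(i)=\kappa(j)\ \text{ and }\ v_{j+1}R_{a_j}v_i\quad\text{imply}\quad i=j.$$
For $0<i<n$, put $v_i$ into the sort $(\kappa(i),\kappa(i-1))$. Allow arcs from a sort $(\kappa',\kappa)$ to a sort $(\kappa,\kappa'')$ along the modality recorded in $\kappa$. By the displayed implication, this sorted graph is a directed path on $n-1$ distinct vertices. It has boundedly many sorts, so (T1) bounds $n$. ∎

### Proof of Proposition 15(b)

Call a frame a *$(d,k)$-shrub* if its points are the leaves of a $(d,k)$-tree and $yR_ax$ depends only on $a$, $c(y)$, $c(x)$ and $\mathrm{lev}(y,x)$. We call this dependence its *rule*. Shrubs are closed under subframes and under increasing $d$ and $k$.

Fix a frame as in the statement. For finite $S$, call a set $U$ *$S$-closed* if any two points $y\equiv_Sy'$ outside $U$ satisfy $y\equiv_Uy'$.

**Step 1.** *A union of $S$-closed $(d,k)$-shrubs is a $(d+1,k')$-shrub, where $k'$ depends only on $d,k,h$ and $|S|$.*

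Well-order the given sets as $U_\alpha$. Call the nonempty sets $U_\alpha\setminus\bigcup_{\beta<\alpha}U_\beta$ *blocks*. Colour a point $z$ in the block of $U_\alpha$ by the following data:

- its $\equiv_S$-class;
- its colour in the shrub $U_\alpha$, and the rule of that shrub;
- for each $\equiv_S$-class not contained in $U_\alpha$, the set $\{a:yR_az\}$ for $y$ in that class and outside $U_\alpha$.

The last item is well defined because $U_\alpha$ is $S$-closed. There are boundedly many colours. The frame is tense, so the relations between points of different blocks depend only on their colours and on which block comes first. Call a pair of colours *skew* if the order matters for it.

Cut the sequence of blocks greedily into maximal intervals in which no two distinct blocks contain a skew pair of colours. Each interval, together with the next block, contains a skew pair.

If there were many intervals, then taking every second one would give many successive disjoint stretches containing skew pairs. By the pigeonhole principle, many of them would contain points $y_i,z_i$ with the same pair of colours, skew for the same modality $a$. Then $y_iR_az_j$ would have one truth value for $i<j$ and the other for $i>j$. This would give a half-graph of order $h$.

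So there are boundedly many intervals. Add the number of its interval to the colour of each point. The relations between different blocks now depend only on colours. Place the trees of the blocks under a new root.

**Step 2.** *The frame is a shrub whose parameters depend only on $n$ and $h$.*

Consider a pair $(S,x)$ with $\rho(S,x)$ finite. By Definition 14, each $\equiv_S$-class has at most one $\equiv_{Sx}$-subclass containing a point $y$ with $\rho(Sx,y)\ge\rho(S,x)$. Call this subclass *main*; if there is none, choose any subclass as main. Call the points outside the main subclasses *minor*. A minor point $y$ satisfies $\rho(Sx,y)<\rho(S,x)$. So we may define recursively
$$U(S,x)=\{x\}\cup\bigcup_{y\text{ minor}}U(Sx,y).$$

This set is $S$-closed. Indeed, two $\equiv_S$-equivalent points outside it are not minor, so they are $\equiv_{Sx}$-equivalent. They therefore agree on $x$, and by induction they agree on each $U(Sx,y)$.

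The set $U(S,x)$ is a union of $Sx$-closed sets, since $\{x\}$ is one as well. By Step 1 and induction, it is a shrub with parameters bounded in terms of $h$, $|S|$ and $\rho(S,x)$. The whole frame is the union of the sets $U(\varnothing,x)$, so one more application of Step 1 completes this step.

**Step 3.** *A $(d,k)$-shrub without co-matchings of order $m$ is $(d,k')$-layered, where $k'$ depends only on $d,k,m$.*

Let $u$ be a node at level $l<d$. Suppose the rule prescribes an $a$-edge from colour $c$ to colour $c'$ at level $l$. Call a child of $u$ *exceptional* for $(a,c,c')$ if below it there are leaves $y$ of colour $c$ and $x$ of colour $c'$ such that $yR_ax$ fails. Such pairs below different children form a co-matching. So $u$ has fewer than $|A|k^2m$ exceptional children in total.

Number the exceptional children of each node by distinct positive integers, and give all other children the number $0$. Add to the colour of each leaf the sequence of numbers along its branch.

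Suppose $yR_ax$ with $\mathrm{lev}(y,x)=l$. Let $y',x'$ have the same new colours as $y,x$, with $\mathrm{lev}(y',x')\ge l$. We claim that $y'R_ax'$.

Otherwise $\mathrm{lev}(y',x')>l$, and the common ancestor of $y'$ and $x'$ at level $l+1$ is exceptional. The ancestors of $y$ and $x$ at level $l+1$ then have the same parent and the same positive number, so they coincide. This contradicts $\mathrm{lev}(y,x)=l$.

We may therefore define $\lambda(a,c,c')$ as the least level at which an $a$-edge between the new colours $c$ and $c'$ occurs, and as $\infty$ if there is none. This table defines the frame. ∎
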